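# A Short Proof of the Convergence of FedVRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) algorithms must tolerate clients that differ in their data, their computing power and how often they participate. The primal-dual algorithm FedVRA of Wang et al., which contains federated ADMM, has a nonconvex convergence theorem covering all three differences. Its proof uses four lemmas and a potential function. In this paper, we derive the theorem from one short lemma and a scalar recursion. The lemma says that, in root mean square, each round contracts the part of a client's gradient-tracking error that lies above a fixed noise floor. It applies to the dual update and the global aggregation alike. The proof is self-contained and allows unequal smoothness constants and time-varying sampling, stepsizes and local work. It also replaces the two constants of the original bound, which grow at least linearly with the number of clients, by 5 and 6.

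## I. Introduction

In federated learning (FL), a server and $N$ clients cooperate on the problem

$$
\min_{\mathbf x}\; f(\mathbf x)\triangleq\sum_{i=1}^N\omega_i f_i(\mathbf x), \tag{1}
$$

where the possibly nonconvex cost $f_i$ is accessible only to client $i$, and the weights $\omega_i\ge0$ sum to one. To save communication, each round involves a sample of the clients, and each of them takes several steps of local stochastic gradient descent (SGD). When the costs differ, these steps pull the local models apart. SCAFFOLD [2] corrects this drift with control variates.

Wang, Xu, Wang, Chang, Quek and Sun [1] showed that the dual variables of the alternating direction method of multipliers (ADMM) play the same role. They added a dual stepsize and an aggregation stepsize to federated ADMM and called the result FedVRA. Their main theorem [1, Theorem 1] bounds the average squared gradient under arbitrary sampling probabilities and heterogeneous local updates (HLU), with no assumption that the costs are similar. Following [2] and [3], its proof builds a potential function from separate estimates of the local drift, the dual error and the objective. A further step converts the descent of this potential into a gradient bound.

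Later work has analyzed related methods, including reformulated and momentum versions of SCAFFOLD [4], [5] and an inexact version of FedDyn with deterministic gradients [6]. These analyses use uniform sampling and a common smoothness constant, and they do not contain the theorem of [1]. We know of no other proof of that theorem. Our argument is closest to the analyses of the error-feedback method EF21 [7]–[9], as explained in Sec. III. Table I compares it with the original.

**Table I. Comparison of the two analyses of FedVRA.**

| | Wang et al. [1] | This paper |
|---|---|---|
| Lemmas | Four, and one cited from [2] | One |
| Device linking the rounds | Potential with time-varying weights | Scalar recursion with constant coefficients |
| Coefficient of $\Delta/(\beta R)$ | At least $9N$ | $5$ |
| Coefficient of $\sigma^2/S$ | At least $45N$ | $6$ |

### A. Contributions

We give a short proof of [1, Theorem 1] in its full generality. We first observe that the dual update and the aggregation evaluate the same expression at two stepsizes, so one estimate (Lemma 1) controls both. Its noise term does not depend on the stepsize, the sampling probability or the number of local steps. As a result, these quantities leave the analysis as soon as the lemma has been applied. We obtain a sharper bound under a weaker condition (Theorem 1), and the original statement follows by comparing constants (Corollary 1). The two-block extension FedVRA-U of [1] is not considered here.

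### B. Notations and assumptions

Table II lists the notation. The two assumptions are those of [1].

**Assumption 1 (Lower boundedness and smoothness).** For every $i$, we have $f_i\ge\underline f>-\infty$, and $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$.

**Assumption 2 (Bounded SGD variance).** The gradient of a random sample of client $i$ at $\mathbf x$ has mean $\nabla f_i(\mathbf x)$ and variance at most $\sigma^2$.

The stochastic gradient $g_i(\mathbf x)$ averages $S$ fresh i.i.d. samples. Given everything drawn earlier, its mean squared error is therefore at most $\sigma^2/S$.

As in the analysis of [1], the algorithm's parameters are deterministic, and the event $\{i\in\mathcal A^r\}$ is independent of the history before round $r$. Different clients may be sampled with any dependence within a round. We take the initial point to be deterministic. For a random one, condition on it and average the resulting bound.

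**Table II. Summary of notations.**

| Notation | Definition |
|---|---|
| $R$ | Number of rounds |
| $\mathcal A^r$, $p_i^r$ | Clients sampled in round $r$, and $\mathrm{Prob}(i\in\mathcal A^r)>0$ |
| $Q_i^r\ge1$ | Number of local steps |
| $\gamma_i>0$, $\eta_i>0$ | Penalty parameter and local stepsize |
| $a_i^r>0$, $d_i^r\ge0$ | Dual stepsize and aggregation stepsize |
| $\beta$ | $1/\sum_i\omega_i\gamma_i$ |
| $\widetilde Q_i^r$ | $\sum_{t=0}^{Q_i^r-1}(1-\gamma_i\eta_i)^t$ |
| $\theta_i^r$ | $\gamma_i\eta_i\widetilde Q_i^r=1-(1-\gamma_i\eta_i)^{Q_i^r}$ |
| $s$, $\Delta$ | $\sigma/\sqrt S$ and $f(\mathbf x_0^0)-\underline f$ |
| $\Vert\mathbf z\Vert_{\mathbb E}$ | Root-mean-square norm $(\mathbb E\Vert\mathbf z\Vert^2)^{1/2}$ |

## II. The FedVRA Framework

This section recalls the algorithm, rewrites it as an inexact gradient method, and states the results.

### A. Algorithm description

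FedVRA starts from a global model $\mathbf x_0^0$ and dual variables $\boldsymbol\lambda_i^0=\mathbf 0$. Round $r$ has two stages.

- **Local update.** A client $i\in\mathcal A^r$ sets $\mathbf x_i^{r,0}=\mathbf x_0^r$ and computes
$$
\mathbf x_i^{r,t+1}=\mathbf x_i^{r,t}-\eta_i\big(g_i(\mathbf x_i^{r,t})-\boldsymbol\lambda_i^r+\gamma_i(\mathbf x_i^{r,t}-\mathbf x_0^r)\big),\qquad 0\le t<Q_i^r. \tag{2}
$$
It then sets $\mathbf x_i^{r+1}=\mathbf x_i^{r,Q_i^r}$. For $i\notin\mathcal A^r$, we put $\mathbf x_i^{r+1}=\mathbf x_0^r$. In both cases,
$$
\boldsymbol\lambda_i^{r+1}=\boldsymbol\lambda_i^r+a_i^r\gamma_i(\mathbf x_0^r-\mathbf x_i^{r+1}). \tag{3}
$$

- **Global aggregation.** The server computes
$$
\mathbf x_0^{r+1}=\mathbf x_0^r+\beta\sum_{i=1}^N\omega_id_i^r\gamma_i(\mathbf x_i^{r+1}-\mathbf x_0^r)-\beta\sum_{i=1}^N\omega_i\boldsymbol\lambda_i^{r+1}. \tag{4}
$$

Federated ADMM is the case $a_i^r=d_i^r=1$. By induction, Assumptions 1 and 2 give every iterate and stochastic gradient a finite second moment.

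### B. FedVRA is an inexact gradient method

Define $\mathbf u_i^r(c)\triangleq\boldsymbol\lambda_i^r+c\,\gamma_i(\mathbf x_0^r-\mathbf x_i^{r+1})$. Then (3) and (4) become

$$
\boldsymbol\lambda_i^{r+1}=\mathbf u_i^r(a_i^r),\qquad
\mathbf x_0^{r+1}=\mathbf x_0^r-\beta\mathbf v^r,\qquad
\mathbf v^r\triangleq\sum_{i=1}^N\omega_i\mathbf u_i^r(a_i^r+d_i^r). \tag{5}
$$

We therefore need to know how well $\mathbf u_i^r(c)$ estimates $\nabla f_i(\mathbf x_0^r)$. The answer is the following lemma, whose proof is in Appendix A.

**Lemma 1.** *Let Assumptions 1 and 2 hold, with $\gamma_i\eta_i\le1$ and $\gamma_i\ge5L_i$. Suppose that $\|\boldsymbol\lambda_i^r-\nabla f_i(\mathbf x_0^r)\|_{\mathbb E}\le2s+\epsilon$ for a number $\epsilon\ge0$. Then, whenever $0\le c\,\theta_i^r\le1$,*

$$
\|\mathbf u_i^r(c)-\nabla f_i(\mathbf x_0^r)\|_{\mathbb E}\le2s+\Big(1-\tfrac25\,p_i^r c\,\theta_i^r\Big)\epsilon .
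$$

The floor $2s$ is the same on both sides, and only the excess $\epsilon$ contracts. A lower bound on $p_i^ra_i^r\theta_i^r$ is thus enough to control the dual error, however this product varies with $r$.

### C. Convergence analysis

Our main result is proved in Appendix B.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that for all $i$ and $r$,*

$$
\gamma_i\eta_i\le1,\qquad (a_i^r+d_i^r)\theta_i^r\le1,\qquad p_i^ra_i^r\theta_i^r\ge\frac{5L_i}{\gamma_i}. \tag{6}
$$

*Then, for every $R\ge1$,*

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(\mathbf x_0^r)\|^2\le\frac{5\Delta}{\beta R}+\frac{6\sigma^2}{S}. \tag{7}
$$

The theorem of Wang et al. follows, with its original hypotheses and constants.

**Corollary 1 ([1, Theorem 1]).** *Let Assumptions 1 and 2 hold. Suppose that for all $i$ and $r$, we have $0<\underline p\le p_i^r\le1$ and*

$$
\gamma_i\ge\frac{L_i}2+\frac{13L_i}{2p_i^ra_i^r\theta_i^r},\qquad
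\eta_i\le\min\bigg\{\frac1{\sqrt6\,\widetilde Q_i^rL_i},\ \frac1{\gamma_i},\ \frac1{(a_i^r+d_i^r)\gamma_i\widetilde Q_i^r}\bigg\}. \tag{8}
$$

*Then*

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(\mathbf x_0^r)\|^2\le\frac{2D_1(P^0-\underline f)}{\beta R}+\frac{5D_2\sigma^2}{4S}, \tag{9}
$$

*where*

$$
\begin{aligned}
D_1&\triangleq\max_r\sum_{i=1}^N\frac9{p_i^r(2a_i^r+d_i^r)\theta_i^r},\qquad
P^0\triangleq f(\mathbf x_0^0)+\sum_{i=1}^N\omega_i\frac{4\beta\|\nabla f_i(\mathbf x_0^0)\|^2}{p_i^0a_i^0\theta_i^0},\\
D_2&\triangleq\frac1R\sum_{r=0}^{R-1}\sum_{i=1}^N\omega_i\Big(D_1\big(8+2p_i^r(2a_i^r+d_i^r)\theta_i^r\big)+9p_i^r(a_i^r+d_i^r)\theta_i^r\Big).
\end{aligned}
$$

The next corollary shows that (6) is feasible for every HLU schedule. Both corollaries are proved in Appendix C.

**Corollary 2.** *Let Assumptions 1 and 2 hold, let $p_i^r\ge\underline p>0$, and let the $Q_i^r$ be arbitrary. Choose $\gamma_i=10L_i/\underline p$, any $\eta_i\le1/\gamma_i$, and $a_i^r=d_i^r=1/(2\theta_i^r)$. Then*

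$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(\mathbf x_0^r)\|^2\le\frac{50\,\Delta\sum_i\omega_iL_i}{\underline p\,R}+\frac{6\sigma^2}S .
$$

When $m$ clients are sampled uniformly and $S=\lceil\sqrt R\,\rceil$, this rate is $\mathcal O\big(\frac N{mR}+\frac{\sigma^2}{\sqrt R}\big)$. The second term in [1, Corollary 1] has an additional factor $N/m$.

**Remark 1 (On time variation and unequal penalties).** Two steps of the proof in [1] need further justification in the stated generality. First, the potential weights the dual error by $4\beta/(p_i^ra_i^r\theta_i^r)$, but its one-round change is computed with the round-$r$ weight at both ends. This is justified when $p_i^ra_i^r\theta_i^r$ is nondecreasing in $r$. Second, the lower bound on the coefficient called $D_0^{i,r}$ there is checked only for the client with the smallest $\gamma_i$. That check uses $\beta\le1/\gamma_i$, which can fail for other clients. Our proof needs neither step, and it confirms the theorem as stated.

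## III. Connections to Existing Analyses

No result from the following works is assumed in our proof, but several ideas come from them.

- **FedVRA.** Wang et al. [1] identified the dual update as a convex combination of the old dual variable and local stochastic gradients. They also used the tracking error $\boldsymbol\lambda_i^r-\nabla f_i(\mathbf x_0^r)$. We keep both ideas.
- **PAGE and EF21.** The descent inequality (15) is the one used for PAGE [10]. Pairing it with a contracting gradient error is the method of EF21 [7], which was extended to client sampling and stochastic gradients in [8]. The weights $1/\gamma_i$ in (13) are analogous to the smoothness weights of [9].
- **Unsquared errors and small gain.** Cutkosky and Mehta [11] control a moving average of gradients through its unsquared error. Bounding the accumulated error by the accumulated steps and then absorbing it is a small-gain argument, as in [12].
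- **Lower bounds in place of similarity.** The standard inequality $\|\nabla f_i\|^2\le2L_i(f_i-\underline f)$ is used to handle dissimilar costs in, e.g., [13]. We need it only at the initial point.

What we add is Lemma 1. It treats local drift, gradient noise, client sampling and both stepsizes in one estimate with a fixed floor.

## IV. Conclusion

FedVRA is a gradient method whose error contracts towards a fixed noise floor. This fact and the descent inequality prove its convergence theorem under time-varying client sampling and HLU. The resulting bound has absolute constants, and its noise term does not depend on the number of clients or the participation rate.

## Appendix A. Proof of Lemma 1

Write $\mathbf h=\nabla f_i(\mathbf x_0^r)$ and $\mathbf g^t=g_i(\mathbf x_i^{r,t})$, and drop the indices $i,r$ from $\boldsymbol\lambda$, $\mathbf u$ and the parameters. Let $\|\cdot\|_*$ be the root-mean-square norm conditional on $i\in\mathcal A^r$. Since this event is independent of the past, $\|\boldsymbol\lambda-\mathbf h\|_*\le2s+\epsilon$. The same bound holds conditional on its complement, if $p<1$.

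When $i\in\mathcal A^r$, unrolling (2) gives

$$
\gamma(\mathbf x_0^r-\mathbf x_i^{r,t})=\sum_{k=0}^{t-1}\gamma\eta(1-\gamma\eta)^{t-1-k}(\mathbf g^k-\boldsymbol\lambda),\qquad0\le t\le Q. \tag{10}
$$

The weights are nonnegative. Their sum is $1-(1-\gamma\eta)^t\le1$, which equals $\theta$ for $t=Q$.

Let $M=\max_{0\le t<Q}\|\mathbf g^t-\mathbf h\|_*$. By Assumptions 1 and 2, (10) and the triangle inequality,

$$
M\le s+L\max_{0\le t<Q}\|\mathbf x_0^r-\mathbf x_i^{r,t}\|_*\le s+\tfrac15(M+2s+\epsilon).
$$

Hence $M\le2s+\epsilon/4$.

If $i\in\mathcal A^r$, then (10) with $t=Q$ shows that $\mathbf u(c)$ is a convex combination of $\boldsymbol\lambda$ and the $\mathbf g^k$, with total weight $c\theta$ on the latter. Otherwise, $\mathbf u(c)=\boldsymbol\lambda$. With $q=pc\theta\in[0,1]$, convexity of $\|\cdot\|^2$ gives

$$
\begin{aligned}
\mathbb E\|\mathbf u(c)-\mathbf h\|^2
&\le(1-q)(2s+\epsilon)^2+q\big(2s+\tfrac14\epsilon\big)^2\\
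&=4s^2+4\big(1-\tfrac34q\big)s\epsilon+\big(1-\tfrac{15}{16}q\big)\epsilon^2\\
&\le\Big(2s+\big(1-\tfrac25q\big)\epsilon\Big)^2 .
\end{aligned}
$$

The last inequality holds term by term, because $\frac34\ge\frac25$ and $\frac{15}{16}\ge\frac45$. ∎

## Appendix B. Proof of Theorem 1

Put $\rho_i=L_i/\gamma_i$. By (6), $5\rho_i\le p_i^ra_i^r\theta_i^r\le1$, so Lemma 1 applies with $c=a_i^r$ and with $c=a_i^r+d_i^r$. All sums over $r$ run from $0$ to $R-1$, and $V\triangleq\sum_r\|\mathbf v^r\|_{\mathbb E}^2$.

**Error in one round.** Define nonnegative numbers by

$$
\epsilon_i^0=\|\nabla f_i(\mathbf x_0^0)\|,\qquad
\epsilon_i^{r+1}=(1-2\rho_i)\epsilon_i^r+L_i\beta\|\mathbf v^r\|_{\mathbb E}. \tag{11}
$$

We claim that

$$
\|\boldsymbol\lambda_i^r-\nabla f_i(\mathbf x_0^r)\|_{\mathbb E}\le2s+\epsilon_i^r. \tag{12}
$$

This holds for $r=0$ because $\boldsymbol\lambda_i^0=\mathbf 0$. If it holds for $r$, Lemma 1 with $c=a_i^r$ gives $\|\boldsymbol\lambda_i^{r+1}-\nabla f_i(\mathbf x_0^r)\|_{\mathbb E}\le2s+(1-2\rho_i)\epsilon_i^r$. Replacing $\mathbf x_0^r$ by $\mathbf x_0^{r+1}$ adds at most $L_i\beta\|\mathbf v^r\|_{\mathbb E}$, which proves the claim.

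Now (12) and Lemma 1 with $c=a_i^r+d_i^r$ give

$$
\|\mathbf v^r-\nabla f(\mathbf x_0^r)\|_{\mathbb E}^2
\le\Big(2s+\sum_i\omega_i\epsilon_i^r\Big)^2
\le6s^2+\frac3\beta\sum_i\omega_i\frac{(\epsilon_i^r)^2}{\gamma_i}. \tag{13}
$$

The second step uses $(2s+y)^2\le6s^2+3y^2$ and the Cauchy–Schwarz inequality with $\sum_i\omega_i\gamma_i=1/\beta$.

**Error over all rounds.** By (11), $\epsilon_i^{r+1}$ is a convex combination of $\epsilon_i^r$ and $\frac12\gamma_i\beta\|\mathbf v^r\|_{\mathbb E}$, with weight $2\rho_i$ on the latter. Therefore

$$
(\epsilon_i^{r+1})^2\le(1-2\rho_i)(\epsilon_i^r)^2+2\rho_i\cdot\tfrac14\gamma_i^2\beta^2\|\mathbf v^r\|_{\mathbb E}^2 .
$$

Summing over $r$ and dividing by $2\rho_i\gamma_i=2L_i$ yields

$$
\sum_r\frac{(\epsilon_i^r)^2}{\gamma_i}\le\frac{\|\nabla f_i(\mathbf x_0^0)\|^2}{2L_i}+\frac{\gamma_i\beta^2}4V .
$$

A gradient step with stepsize $1/L_i$ lowers $f_i$ by at least $\|\nabla f_i\|^2/(2L_i)$, so the first term on the right is at most $f_i(\mathbf x_0^0)-\underline f$. Summing (13) over $r$ thus gives

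$$
\sum_r\|\mathbf v^r-\nabla f(\mathbf x_0^r)\|_{\mathbb E}^2\le6s^2R+\frac{3\Delta}\beta+\frac34V. \tag{14}
$$

**Descent.** The gradient of $f$ is Lipschitz with constant $\sum_i\omega_iL_i\le1/(5\beta)$. By (5),

$$
\begin{aligned}
f(\mathbf x_0^{r+1})-f(\mathbf x_0^r)
&\le-\beta\langle\nabla f(\mathbf x_0^r),\mathbf v^r\rangle+\frac\beta{10}\|\mathbf v^r\|^2\\
&=-\frac\beta2\Big(\|\nabla f(\mathbf x_0^r)\|^2+\frac45\|\mathbf v^r\|^2-\|\mathbf v^r-\nabla f(\mathbf x_0^r)\|^2\Big).
\end{aligned} \tag{15}
$$

Take expectations, sum over $r$, and use $f\ge\underline f$ and (14):

$$
\sum_r\mathbb E\|\nabla f(\mathbf x_0^r)\|^2
\le\frac{2\Delta}\beta-\frac45V+6s^2R+\frac{3\Delta}\beta+\frac34V
\le\frac{5\Delta}\beta+6s^2R .
$$

Dividing by $R$ proves (7). ∎

## Appendix C. Proofs of Corollaries 1 and 2

**Corollary 1.** Since $\theta_i^r=\gamma_i\eta_i\widetilde Q_i^r$ and $13/2\ge5$, condition (8) implies (6). It follows that $p_i^r(2a_i^r+d_i^r)\theta_i^r\le2$, so $D_1\ge9N/2$ and $D_2\ge8D_1\ge36N$. Also, $P^0-\underline f\ge\Delta\ge0$. The right side of (9) is therefore at least

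$$
\frac{9N\Delta}{\beta R}+\frac{45N\sigma^2}S,
$$

which is at least the right side of (7). ∎

**Corollary 2.** The chosen parameters satisfy $\gamma_i\eta_i\le1$, $(a_i^r+d_i^r)\theta_i^r=1$ and $p_i^ra_i^r\theta_i^r\ge\underline p/2=5L_i/\gamma_i$. Apply Theorem 1 with $1/\beta=10\sum_i\omega_iL_i/\underline p$. ∎
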